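\documentclass[conference,a4paper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\core}{core}

\begin{document}

\title{A Short Analysis of the $k$-core Estimator for \\ Correlated Inhomogeneous Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the problem of recovering the hidden vertex correspondence between two sparse, correlated, inhomogeneous random graphs. R\'acz and Sridhar showed that the $k$-core estimator recovers it exactly once all $n$ vertices have expected degree at least $(1+\epsilon)\log n$ in the intersection graph, and they proved a companion theorem on partial recovery. We give short, self-contained proofs of both theorems. The main step is a direct count showing that every subgraph of large minimum degree embeds in a sparse random graph in only one way. The proofs also allow a smaller $k$ and remove the heterogeneity assumption from the partial recovery theorem.
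\end{abstract}

\section{Introduction}

Graph matching asks for the hidden correspondence between the vertices of two noisy copies of a network. For Erd\H{o}s--R\'enyi graphs its information-theoretic limits are now well understood~\cite{PG11,CK16,CK17,WXY22,DD23}. A principal tool for other models is the \emph{$k$-core estimator} of Cullina, Kiyavash, Mittal, and Poor~\cite{CKMP19}, which looks for a largest common subgraph of minimum degree at least $k$. Gaudio, R\'acz, and Sridhar~\cite{GRS22} applied it to stochastic block models, and R\'acz and Sridhar~\cite{RS23} proved exact and partial recovery theorems for it in general inhomogeneous random graphs.

\subsection{Contributions}

We prove the two main theorems of~\cite{RS23}, at full strength, using only union bounds and Markov's inequality. No result from the literature is assumed.

The main difficulty is to show that the estimator never matches a vertex incorrectly. Both observed graphs are copies of subgraphs of one parent graph $G$, so an incorrect match gives a second embedding in $G$ of a subgraph of minimum degree at least $k$. We complete this embedding to a permutation $\sigma$. If $\sigma$ moves $r$ vertices, a greedy choice finds at least $(k-1)r/8$ disjoint couples $\{f,\sigma(f)\}$ of edges of $G$. A one-line count shows that, with high probability, no nontrivial permutation has so many. The correlation between the observed graphs plays no part in this argument.

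It remains to bound the number of matched vertices. For exact recovery this is a routine degree estimate, as in~\cite{RS23}. For partial recovery we use the fact that the first $m$ vertices deleted on the way to the $k$-core meet at most $(k-1)m$ edges, and take a union bound over sets of size $m$.

The shorter proofs give somewhat more. The condition $k>12/(2\alpha-1)$ of~\cite{RS23}, where $\alpha$ is the sparsity exponent, relaxes to $k>1+8/(2\alpha-1)$. Partial recovery no longer requires the minimum expected degree to exceed a measure of heterogeneity.

\subsection{Related work}

The earlier proofs that the estimator makes no errors have two stages. The first, due to~\cite{CKMP19}, introduces weak $k$-core matchings and maximal matchings, and reduces the problem to an upper tail bound for the total degree of the mismatched vertices. The second proves that bound for this sum of dependent variables. In~\cite{CKMP19} this is done with generating functions for paths and cycles. In~\cite{GRS22,RS23} the terms coming from transpositions are separated, the dependency graph of the other terms is $3$-colored, and the four resulting sums are dominated by binomials and recombined in a Chernoff bound. This is the simplest earlier proof we know of, and later work quotes or adapts it~\cite{AH24,YC25}. Lemma~\ref{lem:embedding} below replaces both stages.

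To bound the size of the core, R\'acz and Sridhar combine a variance estimate for the number of low-degree vertices with a density lemma and an expansion procedure of {\L}uczak~\cite{L91}. None of these is needed here.

Several ingredients of our proofs are known. Vassaux~\cite{V26} reduces graph matching to the self-overlap of a single graph, the union of the two aligned graphs, and our passage to the parent graph is the same observation. He needs only $k>2/(2\alpha-1)$, and no heterogeneity condition, for a related estimator. His guarantee allows $o(n)$ errors, however, so it does not give either theorem of~\cite{RS23}. Grouping permutations by the number of moved vertices is classical in the study of asymmetric graphs, which began with Erd\H{o}s and R\'enyi~\cite{ER63}, and it is used for graph matching in~\cite{CK16}. A relative of Lemma~\ref{lem:embedding} is the theorem of Linial and Mosheiff~\cite{LM17} on the rigidity of the $2$-core of a sparse random graph. Controlling an upper tail through a maximal disjoint subfamily is a device of Erd\H{o}s and Tetali~\cite{ET90}. The edge count for vertices deleted on the way to the core is folklore.

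\subsection{Outline}

Section~\ref{sec:model} recalls the model and Section~\ref{sec:results} states the results. Section~\ref{sec:proofs} contains the complete proofs of both theorems, and Section~\ref{sec:discussion} lists two questions. The corollaries for specific models are checked in the appendix.

\subsection{Notation}

All graphs are simple, $E(G)$ is the edge set of $G$, and $G\{S\}$ is the subgraph induced by $S$. The sets $S$ for which every vertex of $G\{S\}$ has degree at least $k$ include the empty set and are closed under unions. The largest of them is denoted by $\core_k(G)$. An \emph{embedding} of $H$ in $G$ is an injective map of vertices that sends edges to edges, with no condition on non-edges. Limits are taken as $n\to\infty$. The numbers $\alpha$ and $\epsilon$ are fixed, while the edge and subsampling probabilities may depend on $n$.

\section{Correlated inhomogeneous random graphs}\label{sec:model}

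We work in the setting of~\cite{RS23}.

\begin{definition}[Inhomogeneous random graphs]
Let $\mathbf p=(p_{ij})_{i,j\in[n]}$ be a symmetric matrix with entries in $[0,1]$ and zero diagonal, and let $p_{\max}$ be its largest entry. We write $G\sim\mathcal G(\mathbf p)$ if $G$ has vertex set $[n]$ and contains each pair $\{i,j\}$ independently with probability $p_{ij}$.
\end{definition}

Three special cases are treated in~\cite{RS23}. For each we record an upper bound $\bar p$ on $p_{\max}$ and an approximation $\bar d$ to the minimum expected degree. The formulas for $p_{ij}$ apply to $i\ne j$.

\begin{example}\label{ex:sbm}
A stochastic block model with communities $V_1,\dots,V_\ell$ has $p_{ij}=q_{ab}$ for $i\in V_a$ and $j\in V_b$. Put $\bar p:=\max_{a,b}q_{ab}$ and $\bar d:=\min_a\sum_b|V_b|q_{ab}$.
\end{example}

\begin{example}
A Chung--Lu graph with positive weights $w_1,\dots,w_n$ of sum $W\ge\max_i w_i^2$ has $p_{ij}=w_iw_j/W$. Put $\bar p:=\max_i w_i^2/W$ and $\bar d:=\min_i w_i$.
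\end{example}

\begin{example}\label{ex:rgg}
A noisy geometric graph on points $x_1,\dots,x_n$ of a sphere has $p_{ij}=p\,\mathbf 1(\|x_i-x_j\|\le\rho)$. Put $\bar p:=p$ and $\bar d:=p\min_i|\{j\in[n]:\|x_i-x_j\|\le\rho\}|$.
\end{example}

\begin{definition}[Correlated inhomogeneous random graphs]
Let $s\in[0,1]$ and draw a \emph{parent graph} $G\sim\mathcal G(\mathbf p)$. Form two graphs $G_1$ and $G_2'$ on $[n]$, each of which keeps each edge of $G$ with probability $s$, all choices being independent. Let $G_2:=\pi_*(G_2')$, where $\pi_*$ is an independent uniform permutation of $[n]$. We write $(G_1,G_2)\sim\mathcal{CG}(\mathbf p,s)$.
\end{definition}

The \emph{intersection graph} $I:=G_1\cap G_2'$ has law $\mathcal G(s^2\mathbf p)$. Its minimum expected degree is
\[
D:=\min_{i\in[n]}\sum_{j=1}^n p_{ij}s^2 .
\]

\section{Results: guarantees for the $k$-core estimator}\label{sec:results}

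All results below assume that, for some $\alpha\in(1/2,1]$,
\begin{equation}\label{eq:assumption}
p_{\max}\le n^{-\alpha+o(1)}
\quad\text{and}\quad
k>1+\frac{8}{2\alpha-1}.
\end{equation}
Since $2\alpha-1\le1$, this covers every integer $k>12/(2\alpha-1)$, which is the range in~\cite{RS23}.

\subsection{Correctness of the $k$-core estimator}

\begin{definition}[$k$-core matching]
A \emph{matching} $(M,\mu)$ consists of a set $M\subseteq[n]$ and an injection $\mu:M\to[n]$. Let $G_1\land_\mu G_2$ be the graph on $M$ formed by those edges of $G_1\{M\}$ that $\mu$ sends to edges of $G_2$. If all degrees in this graph are at least $k$, we call $(M,\mu)$ a \emph{$k$-core matching}.
\end{definition}

\begin{definition}[$k$-core estimator]
The \emph{$k$-core estimator} $(\widehat M_k,\widehat\mu_k)$ maximizes $|M|$ over all $k$-core matchings $(M,\mu)$, with ties broken arbitrarily.
\end{definition}

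Note that $G_1\land_{\pi_*}G_2=I$. The next statement is \cite[Lemma~III.4]{RS23} with a wider range of $k$.

\begin{lemma}\label{lem:correct}
Let $(G_1,G_2)\sim\mathcal{CG}(\mathbf p,s)$ and assume~\eqref{eq:assumption}. With probability $1-o(1)$, we have $\widehat M_k=\core_k(I)$, and $\widehat\mu_k$ agrees with $\pi_*$ on this set.
\end{lemma}

\subsection{Exact graph matching}

The following theorem contains the exact recovery theorem of \cite[Section~III-B]{RS23}.

\begin{theorem}\label{thm:exact}
Let $(G_1,G_2)\sim\mathcal{CG}(\mathbf p,s)$ and assume~\eqref{eq:assumption} with $k$ constant. If $D\ge(1+\epsilon)\log n$ for some $\epsilon>0$, then $\p(\widehat\mu_k=\pi_*)=1-o(1)$.
\end{theorem}

\begin{corollary}\label{cor:exact}
In Examples~\ref{ex:sbm}--\ref{ex:rgg}, Theorem~\ref{thm:exact} remains true with $\bar p$ in place of $p_{\max}$ and $\bar d s^2$ in place of $D$.
\end{corollary}

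\subsection{Partial graph matching}

\begin{theorem}\label{thm:partial}
Let $(G_1,G_2)\sim\mathcal{CG}(\mathbf p,s)$ and assume~\eqref{eq:assumption}. With probability $1-o(1)$, the map $\widehat\mu_k$ agrees with $\pi_*$ on $\widehat M_k$ and
\begin{equation}\label{eq:size}
|\widehat M_k|\ge\bigl(1-2^{k+1}e^{-D/4}\bigr)n-\log n .
\end{equation}
In particular, if $\alpha=1$, $k=13$, and $D\ge94$, then with probability $1-o(1)$,
\begin{equation}\label{eq:size13}
|\widehat M_k|\ge\bigl(1-e^{-D/7}\bigr)n-\log n .
\end{equation}
\end{theorem}

This contains the partial recovery theorem of \cite[Section~III-C]{RS23}. That theorem takes $\alpha=1$ and $k=13$, assumes $D\ge\max\{R,154\}$ for the heterogeneity parameter $R:=(n-1)p_{\max}/\min_i\sum_jp_{ij}$, and gives a correct matching of size at least $(1-3e^{-D/7})n-o(n)$.

\begin{corollary}\label{cor:partial}
In Examples~\ref{ex:sbm}--\ref{ex:rgg}, suppose that $\bar p\le n^{-1+o(1)}$, $k=13$, and $\bar ds^2\ge95$. With probability $1-o(1)$, the estimator makes no errors and satisfies~\eqref{eq:size13}.
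\end{corollary}

\section{Proofs: unique embeddings and large cores}\label{sec:proofs}

\subsection{Embeddings in the parent graph}

\begin{lemma}\label{lem:embedding}
Let $G\sim\mathcal G(\mathbf p)$ and assume~\eqref{eq:assumption}. With probability $1-o(1)$, no subgraph $H\subseteq G$ of minimum degree at least $k$ has an embedding in $G$ other than the inclusion.
\end{lemma}

\begin{proof}
The conclusion weakens as $k$ grows, so we may take $k$ to be the least integer allowed by~\eqref{eq:assumption}.

Let $\sigma$ be a permutation of $[n]$ that moves exactly $r\ge1$ vertices, and put $t:=\lceil(k-1)r/8\rceil$. A \emph{couple} of $\sigma$ is a set $\{f,\sigma(f)\}$, where $f$ is an unordered pair of vertices and $\sigma(f)\ne f$. Such an $f$ contains a moved vertex, so there are at most $rn$ couples. Call $\sigma$ \emph{bad} if $E(G)$ contains $t$ disjoint couples of $\sigma$. These consist of $2t$ distinct edges, so
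\[
\p(\sigma\text{ is bad})
\le\binom{rn}{t}p_{\max}^{2t}
\le\frac{r^t}{t!}\,(np_{\max}^2)^t
\le e^r(np_{\max}^2)^t .
\]
At most $n^r$ permutations move exactly $r$ vertices, and $np_{\max}^2\le n^{-(2\alpha-1)+o(1)}\le1$ for large $n$. Hence a bad permutation exists with probability at most
\[
\sum_{r\ge1}\Bigl(en\,(np_{\max}^2)^{(k-1)/8}\Bigr)^r=o(1),
\]
because $(2\alpha-1)(k-1)/8>1$.

Now suppose that $H\subseteq G$ has vertex set $M$, minimum degree at least $k$, and an embedding $\varphi$ other than the inclusion. Extend $\varphi$ to a permutation $\sigma$ of $[n]$ by mapping $\varphi(M)\setminus M$ bijectively onto $M\setminus\varphi(M)$ and fixing all vertices outside $M\cup\varphi(M)$. Say that $\sigma$ moves $r\ge1$ vertices. We show that $\sigma$ is bad.

Each moved vertex $v$ lies on at least $k$ edges of $H\cup\sigma(H)\subseteq G$, and $\sigma$ moves all of them except possibly $\{v,\sigma(v)\}$. So $\sigma$ moves at least $(k-1)r/2$ edges of $H\cup\sigma(H)$. Each such edge $g$ belongs to a couple contained in $E(G)$, namely $\{g,\sigma(g)\}$ if $g$ is in $H$, and $\{\sigma^{-1}(g),g\}$ if $g$ is in $\sigma(H)$.

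Take a maximal family of disjoint couples contained in $E(G)$. Every couple contained in $E(G)$ meets some member $\{f,\sigma(f)\}$ of the family, and therefore lies inside
\[
\{\sigma^{-1}(f),\ f,\ \sigma(f),\ \sigma^2(f)\}.
\]
These sets, one for each member, have size at most four and together cover at least $(k-1)r/2$ edges. The family thus has at least $(k-1)r/8$ members, so $\sigma$ is bad.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:correct}]
Suppose that the parent graph $G$ has the property in Lemma~\ref{lem:embedding}, and let $(M,\mu)$ be any $k$-core matching. The graph $H:=G_1\land_\mu G_2$ is a subgraph of $G$ of minimum degree at least $k$, and $\pi_*^{-1}\circ\mu$ embeds it in $G_2'\subseteq G$. Hence $\mu=\pi_*$ on $M$. It follows that $H=I\{M\}$, and so $M\subseteq\core_k(I)$. The restriction of $\pi_*$ to $\core_k(I)$ is itself a $k$-core matching, so it is the unique largest one.
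\end{proof}

\begin{remark}
Dependence causes no trouble because we keep only disjoint couples and discard all other edges. This loses a constant factor in the exponent, which the passage to a permutation repays. A union bound over partial matchings costs up to $n^2$ per mismatched vertex. One over permutations costs only $n$ per moved vertex, and every moved vertex supplies edges once both $H$ and its image are counted.
\end{remark}

\subsection{Exact recovery}

Let $X$ be a sum of independent Bernoulli variables with means $a_j$, and let $z\in(0,1)$. Since $\E[z^X]=\prod_j(1-(1-z)a_j)\le e^{-(1-z)\E[X]}$, Markov's inequality gives the usual lower tail bound
\begin{equation}\label{eq:tail}
\p(X\le x)\le z^{-x}e^{-(1-z)\E[X]}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Apply~\eqref{eq:tail} to each degree in $I$ with $z=\epsilon/(2+2\epsilon)$, so that $(1-z)D\ge(1+\epsilon/2)\log n$. The probability that some degree is less than $k$ is at most $n\cdot z^{-k}n^{-1-\epsilon/2}=o(1)$. Otherwise $\core_k(I)=[n]$, and Lemma~\ref{lem:correct} completes the proof.
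\end{proof}

\subsection{Partial recovery}

\begin{proof}[Proof of Theorem~\ref{thm:partial}]
Put
\[
m:=\bigl\lceil 2^{k+1}e^{-D/4}n+\log n\bigr\rceil .
\]
By Lemma~\ref{lem:correct}, the first assertion follows once we show that $|\core_k(I)|\le n-m$ has probability $o(1)$.

On this event, delete $m$ vertices from $I$ one at a time, each time choosing a vertex of degree less than $k$ in the remaining graph. This is possible because, before each deletion, the remaining vertex set is larger than the core. The deleted vertices form a set of size $m$ that meets at most $(k-1)m$ edges of $I$.

For a fixed set $S$ of size $m$, the number of edges of $I$ that meet $S$ is a sum of independent Bernoulli variables. It is at least half the sum of the degrees of the vertices of $S$, so its mean is at least $Dm/2$. By~\eqref{eq:tail} with $z=1/2$ and a union bound over $S$, the event has probability at most
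\begin{align*}
\binom nm 2^{(k-1)m}e^{-Dm/4}
&\le\Bigl(\frac{en}{m}\,2^{k-1}e^{-D/4}\Bigr)^m\\
&\le(e/4)^m\le(e/4)^{\log n}=o(1).
\end{align*}
This proves~\eqref{eq:size}. If $D\ge94$, then $2^{14}<e^{10}\le e^{D/4-D/7}$, which gives~\eqref{eq:size13}.
\end{proof}

\section{Conclusion and discussion}\label{sec:discussion}

The guarantees of R\'acz and Sridhar follow from two facts, each about a single random graph. Subgraphs of large minimum degree embed uniquely in the parent graph, and the intersection graph has a large core. Only the second fact involves the subsampling. In particular, Lemma~\ref{lem:correct} holds even when $G_1$ and $G_2'$ are spanning subgraphs of $G$ chosen by an adversary.

We have not optimized the bound on $k$. Does Lemma~\ref{lem:embedding} hold for all $k>2/(2\alpha-1)$, the range that Vassaux~\cite{V26} reaches when $o(n)$ errors are allowed? Our argument also uses $np_{\max}^2\le n^{-\Omega(1)}$, so it does not address the question from~\cite{RS23} of what happens for $\alpha\le1/2$.

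\appendices

\section{Proofs of corollaries}

In each of Examples~\ref{ex:sbm}--\ref{ex:rgg}, extend the formula for $p_{ij}$ to $i=j$. The resulting matrix has entries at most $\bar p$ and minimum row sum $\bar d$. Removing its diagonal gives $p_{\max}\le\bar p$ and $D\ge\bar ds^2-\bar p=\bar ds^2-o(1)$. For large $n$, the hypotheses of Corollary~\ref{cor:exact} therefore give $D\ge(1+\epsilon/2)\log n$, and those of Corollary~\ref{cor:partial} give $D\ge94$. Theorems~\ref{thm:exact} and~\ref{thm:partial} now apply. \hfill$\square$

\end{document}
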